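# Fast Rates for Distributionally Robust Learning at the Cost of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust learning (DRL) can lower the excess risk of a convex model from order $1/\sqrt N$ to order $1/N$, but the guarantees for stochastic gradient descent (SGD) reach that accuracy only after order $N^2$ steps. We show that one pass suffices. Our algorithm is a momentum method with exponentially distributed step sizes and a randomized rule for skipping updates. In dimension $d$ it stores $O(d)$ numbers and spends $O(d)$ operations per sample. Without smoothness or tuning, it attains excess risk $\tilde O(\sigma\sqrt{d/N}+\sqrt d/N)$, where $\sigma^2$ is the variance of the loss at the optimum. The same algorithm attains the rate $\tilde O(d/N)$ for exp-concave losses in linear time per sample, which answers a question of Koren. It also minimizes any Lipschitz convex function with $\tilde O(\sqrt d/\epsilon)$ subgradients and $\tilde O(d)$ bits of memory.

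## 1 Introduction

The case for DRL as a learning method rests on two claims: that it generalizes better than empirical risk minimization, and that it costs no more than a run of SGD. Each has theoretical support, but at different accuracies. The statistical gain appears at accuracy $1/N$, while $N$ steps of SGD deliver only $1/\sqrt N$. Our main contribution is an algorithm for which both claims hold together.

We first fix the setting. Let $l(\theta,\xi)$ be the loss of parameters $\theta\in\Theta\subseteq\mathbb R^d$ on a sample $\xi$, and let $L_P(\theta)=\mathbb E_P[l(\theta,\xi)]$. We observe $N$ independent samples from an unknown $P_0$, with empirical distribution $U_N$. Write
$$L=L_{P_0},\qquad L^*=\min_\Theta L=L(\theta^*),\qquad \sigma^2(\theta)=\mathrm{Var}_{P_0}\,l(\theta,\xi).$$

**Assumption 1.** The set $\Theta$ is a closed convex subset of the Euclidean unit ball and contains the origin. Each $l(\cdot,\xi)$ is convex and $1$-Lipschitz on $\mathbb R^d$, with values in $[0,2]$ on $\Theta$.

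We count a loss, a subgradient and a projection onto $\Theta$ as $O(d)$ operations each. The notation $\tilde O$ hides logarithmic factors.

For a divergence $D_\phi(P,P_b)=\mathbb E_{P_b}[\phi(dP/dP_b)]$, the DRL problem is
$$\min_{\theta\in\Theta}R(\theta),\qquad R(\theta)=\sup\{L_P(\theta): D_\phi(P,U_N)\le\rho\}.\tag{1}$$
Duchi and Namkoong (2019) show that, for the $\chi^2$-divergence and $\rho$ of order $d\log N/N$, the solution of (1) satisfies with high probability
$$L(\theta_{rob})\le\min_{\theta\in\Theta}\Big\{L(\theta)+\tilde O\big(\sigma(\theta)\sqrt{d/N}\big)\Big\}+\tilde O(d/N).\tag{2}$$
They also give an example in which DRL has excess risk $O(\log N/N)$ and empirical risk minimization has excess risk of order $1/\sqrt N$.

Ghosh and Squillante (2020) seek this benefit at the cost of SGD. They construct an unbiased multi-level Monte Carlo estimator of $\nabla R$, and report that one robust run is competitive with cross-validated regularization. Their convergence theorem gives no rate. Levy et al. (2020) prove bounds that depend on neither $N$ nor $d$: accuracy $\epsilon$ takes $\tilde O(\epsilon^{-3})$ gradients under a $\chi^2$ constraint and $\tilde O(\epsilon^{-2})$ under a $\chi^2$ penalty. For fixed $d$, even the second bound calls for order $N^2$ gradients to realize the last term of (2).

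Faster rates are available from methods that learn the geometry of the problem. Examples are cutting-plane methods, the online Newton step of Hazan et al. (2007), and the variable-metric method of Cai et al. (2026), which has rate $O(d/N)$ on deterministic Lipschitz problems. These methods store at least a $d\times d$ matrix. When all losses share a minimizer, a $\sqrt d$ dependence is suggested by nested convex body chasing (Bubeck et al., 2020); see also Sakaue (2026) on small-loss regret.

In this paper we devise a momentum method that keeps one position vector and one velocity vector. We prove three results about it.

1. In one pass, with $O(Nd)$ operations and without knowledge of the variance, it attains excess risk $\tilde O(\sigma(\theta^*)\sqrt{d/N}+\sqrt d/N)$; see Theorem 7. Up to logarithms this rate is optimal whenever it is below the SGD rate $1/\sqrt N$.

2. For exp-concave losses it reaches excess risk $\epsilon$ with $\tilde O(d/\epsilon)$ samples and $\tilde O(d^2/\epsilon)$ operations; see Theorem 5. Koren (2013) asked whether this fast rate is possible with linear time per sample. The best earlier bound we know is $\tilde O(d^3/\epsilon)$ operations (Mhammedi and Gatmiry, 2023).

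3. It minimizes a deterministic Lipschitz convex function with $\tilde O(\sqrt d/\epsilon)$ subgradients and $\tilde O(d)$ bits; see Theorem 6. Thus, in the randomized version of the memory–query tradeoff posed by Woodworth and Srebro (2019), subgradient descent is not the best method with near-linear memory.

Several ingredients come from earlier work. Zhang and Cutkosky (2024) use exponential step sizes to turn one gradient into an unbiased estimate of a change in function value. Fu and Wibisono (2025) accelerate smooth optimization by running Hamiltonian dynamics for random times and resetting the velocity. Chen et al. (2014) balance gradient noise against friction in order to sample. Velocity-jump samplers preserve a Gibbs distribution exactly (Bouchard-Côté et al., 2018; Monmarché et al., 2023), and can do so with unbiased gradient estimates (Bierkens et al., 2019). What we add is a velocity update that obeys an entropy inequality far from equilibrium, and a way to turn that inequality into an optimization bound without any mixing estimate.

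All proofs are in the appendix.

## 2 DRL Algorithm

Algorithm 1 applies to any objective $F(\theta)=\mathbb E f(\theta,\xi)$ that is finite and whose terms $f(\cdot,\xi)$ are convex and $G$-Lipschitz on $\mathbb R^d$. Let $g(\theta,\xi)$ be a measurable choice of subgradient, and let $\mathrm{clip}(y)$ be the point of $[-\frac14,\frac14]$ nearest to $y$. All random draws are independent.

> **Algorithm 1: Randomized Momentum Subgradient Descent**
>
> **Input:** a scale $\lambda>0$ and an integer $J\ge17$.
>
> Set $\tau=1/(J\sqrt d)$, $\gamma=2\tau/(5\lambda)$ and $\theta=0$. For each epoch $j=0,\dots,J-1$:
>
> 1. Set $n_j=(9/8)^j$ and $\alpha_j=\tau/(n_j+1)$. Draw $Z,v\sim\mathcal N(0,I_d)$ and set $\theta\leftarrow\theta+\alpha_jZ$.
> 2. *Flight.* Draw $S\sim\mathrm{Exp}(1)$ and set $\theta\leftarrow\theta+\alpha_jSv$.
> 3. With probability $1/(n_j+1)$, end the epoch.
> 4. Draw $\xi$. Set $g=g(\theta,\xi)$ and $e=\mathrm{clip}(\gamma\langle g,v\rangle)$.
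> 5. *Kick.* With probability $(1+e)/2$, draw $S'\sim\mathrm{Exp}(1)$ and set $v\leftarrow v-\gamma S'g$. In either case go to step 2.
>
> **Output:** the final $\theta$.

Epoch $j$ uses $n_j$ samples on average. With $n:=(9/8)^J$, the expected total is at most $8n$. The epoch lengths are geometric, so the total is $O(n\log n)$ with probability at least $1-1/n$.

The kick rule addresses the basic difficulty of momentum on nonsmooth or noisy losses. Each gradient step adds kinetic energy of order $\gamma^2\|g\|^2$, and this does not shrink near the optimum. Ordinary friction removes the excess, but it also slows the motion along flat directions. Step 5 applies friction only along $g$.

The exponential law makes the amount of friction exact. If $\varphi$ is the standard Gaussian density and $\nu(v)=(1+\langle a,v\rangle)\varphi(v)$, then
$$\int_0^\infty\nu(v+ta)\exp(-t)\,dt=\varphi(v).$$
Apart from clipping, Gaussian velocities that are selected for a kick are Gaussian again after it.

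Next we specify the robust loss to which the algorithm is applied. Define
$$H_\lambda(u)=\max_{|z|\le1}\{zu-\lambda z^2/2\},\qquad \bar l(\theta,\xi)=l(\theta,\xi)+\mathrm{dist}(\theta,\Theta),$$
$$f_{\lambda,\eta}(\theta,\xi)=\bar l(\theta,\xi)+H_\lambda\big(\bar l(\theta,\xi)-\eta\big).\tag{3}$$
On $\Theta$, this is the integrand of the Lagrangian dual of (1) for $\phi(s)=(s-1)^2/2$ restricted to $[0,2]$. The multiplier $\lambda$ belongs to the divergence constraint and $\eta$ to the normalization.

The map $u\mapsto u+H_\lambda(u)$ is convex, nondecreasing and $2$-Lipschitz. Hence $f_{\lambda,\eta}$ is convex and $4$-Lipschitz, and projecting $\theta$ onto $\Theta$ cannot increase it. With the multipliers held fixed, one sample gives an unbiased gradient. Rough values of the multipliers suffice, and the following procedure finds them.

**Tuning Procedure.** Given $N\ge2$ and $\delta\in(0,\frac12]$, let $M=(1+\lceil\log_2N\rceil)\lceil\log_2(2/\delta)\rceil$. Let $J$ be the largest integer for which $n=(9/8)^J\le N/(68M)$. If $J<17$, return the origin. Otherwise, for each $\lambda=2^i\cdot16/\sqrt{dJ}$ with $0\le i\le\lceil\log_2N\rceil$, run the following trial $\lceil\log_2(2/\delta)\rceil$ times on fresh samples.

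1. Run projected SGD from the origin on $\lceil n\rceil$ samples with step size $\lceil n\rceil^{-1/2}$. Let $\eta$ be the mean loss of its averaged iterate on $\lceil n\rceil$ further samples.
2. Run Algorithm 1 on $f_{\lambda,\eta}$ and project its output onto $\Theta$. Abandon the trial if this needs more than $64n$ samples.
3. Score the resulting point by the mean of $f_{\lambda,\eta}$ on $\lceil n\rceil$ further samples, plus $(4\lambda+12)\log(4M/\delta)/n$.

Return the point $\hat\theta$ with the lowest score, or the origin if every trial was abandoned. Each trial uses at most $68n$ samples, and only the best point so far is stored.

## 3 Theoretical Analysis

We begin with a single kick. In the next result, $p$ plays the role of the conditional density of the velocity given the position, and $a=\gamma g$.

**Proposition 1.** Let $J\ge17$ and $\|a\|^2\le1/(100J)$. Let $p$ be a probability density on $\mathbb R^d$ with finite second moment. Set
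$$y=\langle a,v\rangle,\qquad e=\mathrm{clip}(y),\qquad \nu=(1+e)p,\qquad m(v)=\int_0^\infty\nu(v+ta)\exp(-t)\,dt.$$
If $\log p$ is integrable against both $p$ and $m$, then
$$\int(m-\nu)\log p+\int\big((1+e)\|a\|^2-ey\big)p\ \le\ -\frac49\Big(\int ep\Big)^2+\Big(\frac34\Big)^J.$$

The second integral measures the spurious energy created by the kick, and the first measures a loss of entropy. So the algorithm can create energy only by gaining entropy. The state has $2d$ coordinates, and its entropy can grow by only $\tilde O(d)$ over an epoch, however many steps the epoch has. This is how the dimension enters the following bound.

**Proposition 2.** Suppose $\lambda\ge4G/\sqrt{dJ}$. Let epoch $j$ start at a fixed $\theta_{in}$ and end at $\theta$, and put $\beta_j=n_j/(5\lambda)$. There is a function $w=w(\theta,\xi)\in[\frac34,\frac54]$ such that, for every $\theta^\circ$ and with $\xi$ independent of $\theta$,
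$$\begin{aligned}&\beta_j\,\mathbb E\big[w\,(f(\theta,\xi)-f(\theta^\circ,\xi))+4\lambda(w-1)^2\big]+4\beta_j\big(\mathbb EF(\theta)-F(\theta_{in})\big)\\&\qquad+\frac{\mathbb E\|\theta-\theta^\circ\|^2-\|\theta_{in}-\theta^\circ\|^2}{2\tau^2}\ \le\ 2dJ.\end{aligned}$$

The friction therefore acts like the adversary in DRL. It reweights the samples by $w$ and pays a $\chi^2$ penalty for doing so. The algorithm converges quickly on any objective that is robust to such reweighting.

**Theorem 3.** Suppose $\lambda\ge4G/\sqrt{dJ}$, $\|\theta^\circ\|\le1$ and $F_*\le\inf F$. Suppose also that, for every $\theta\in\mathbb R^d$ and every measurable $w(\xi)\in[\frac34,\frac54]$,
$$\mathbb E\big[w\,(f(\theta,\xi)-f(\theta^\circ,\xi))+4\lambda(w-1)^2\big]\ge\tfrac12\big(F(\theta)-F_*\big)-\tfrac32\big(F(\theta^\circ)-F_*\big).\tag{4}$$
Then the output of Algorithm 1 satisfies
$$\mathbb EF(\theta_{out})-F_*\le4\big(F(\theta^\circ)-F_*\big)+\frac{4\lambda dJ^2}{n}.$$

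We use (4) in three situations. Recall that $l$ satisfies the *Bernstein condition* with constant $B$ if
$$\mathbb E\big(l(\theta,\xi)-l(\theta^*,\xi)\big)^2\le B\,(L(\theta)-L^*)\qquad\text{for all }\theta\in\Theta.$$

**Proposition 4.** Condition (4) holds in each of the following cases.

(a) $f\ge F_*$ pointwise, with any $\lambda$ and $\theta^\circ$.

(b) $f=l+G_0\,\mathrm{dist}(\cdot,\Theta)$, where $l$ is convex, $G_0$-Lipschitz and satisfies the Bernstein condition, with $\lambda\ge B/8$, $\theta^\circ=\theta^*$ and $F_*=L^*$.

(c) $f=f_{\lambda,\eta}$ under Assumption 1, with any $\lambda$, $\eta$ and $\theta^\circ$, and $F_*=L^*$.

## 4 Performance Guarantees

Section 4.1 compares the cost of Algorithm 1 with that of earlier methods. Section 4.2 treats generalization.

### 4.1 Algorithmic Performance

**Theorem 5.** Let $\Theta$ be as in Assumption 1. Let $l$ be convex and $G_0$-Lipschitz, with Bernstein constant $B$. Run Algorithm 1 on $l+G_0\,\mathrm{dist}(\cdot,\Theta)$ with $\lambda=\max\{B/8,\,8G_0/\sqrt{dJ}\}$, and let $\hat\theta$ be the projection of its output onto $\Theta$. Then
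$$\mathbb EL(\hat\theta)-L^*=O\bigg(\frac{Bd\log^2n+G_0\sqrt d\,\log^{3/2}n}{n}\bigg).$$
In particular:

(i) If each $\exp(-\kappa\,l(\cdot,\xi))$ is concave on $\Theta$ for some fixed $\kappa>0$, the bound holds with $B=2/\kappa+2G_0$.

(ii) Under Assumption 1, let $\lambda_0\in(0,1]$, let $\phi(s)=(s-1)^2/2$, and let $P_b$ be any distribution that can be sampled. The robust loss $\sup_P\{L_P(\theta)-\lambda_0D_\phi(P,P_b)\}$ can be minimized over $\Theta$ to expected accuracy $\epsilon$ with an expected $\tilde O(d/(\lambda_0\epsilon))$ single-sample steps.

Part (i) is the answer to Koren's question. Part (ii) improves on the $\tilde O(1/(\lambda_0\epsilon^2))$ bound of Levy et al. (2020) once $\epsilon\ll1/d$, at the same cost per gradient.

We next consider deterministic problems and count memory in bits. As in Marsden et al. (2022), an algorithm may use fresh randomness at each query, and only the state kept between queries is charged.

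**Theorem 6.** Let $F_0$ be convex and $1$-Lipschitz on $\mathbb R^d$, with a minimizer in the unit ball, and let $\epsilon\in(0,\frac12)$. There is a randomized algorithm that makes
$$O\big(\sqrt d\,\epsilon^{-1}\log^{3/2}(d/\epsilon)\big)$$
subgradient queries, keeps $O(d\log(d/\epsilon))$ bits, and returns an $\epsilon$-minimizer with probability at least $2/3$.

This improves on subgradient descent whenever $\epsilon\ll d^{-1/2}$. The only earlier improvement with comparable memory that we know requires $\epsilon$ exponentially small in $d$ (Blanchard et al., 2023). After adding $\mathrm{dist}(\cdot,\Theta)$, the theorem applies with full gradients to problem (1), for every $\phi$.

The result also separates optimization from feasibility. Given only a separation oracle, randomized algorithms with near-linear memory need $\epsilon^{-2+o(1)}$ queries at such polynomially small accuracies (Blanchard, 2024). Our proof does not extend to that model, because it uses the fact that the oracle's answers integrate to a function.

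### 4.2 Generalization Performance

**Theorem 7.** Under Assumption 1, the Tuning Procedure reads each of at most $N$ samples once, performs $O(Nd)$ operations, and stores $O(d)$ numbers. Let $\Lambda=\log(N/\delta)$. With probability at least $1-\delta$,
$$L(\hat\theta)-L^*\le C\min_{\theta\in\Theta}\bigg\{L(\theta)-L^*+\Lambda^2\sigma(\theta)\sqrt{\frac dN}\bigg\}+C\Lambda^{7/2}\frac{\sqrt d}{N},$$
where $C$ is a universal constant.

Compared with (2), the last term is smaller by a factor $\sqrt d$, up to logarithms, and the bias term $L(\theta)-L^*$ carries a constant. A standard application of Assouad's method shows that additional time and memory would not improve the rate.

**Proposition 8.** Let $\Theta$ be the unit ball, $N\ge2$ and $\sigma\ge0$. For every estimator there is a problem satisfying Assumption 1, with $\sigma(\theta^*)\le\sigma$, on which
$$\mathbb EL(\hat\theta)-L^*\ge c\,\min\bigg\{\frac1{\sqrt N},\ \sigma\sqrt{\frac dN}+\frac{\sqrt d}N\bigg\}$$
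for a universal $c>0$.

### 4.3 Summary

For convex losses, the generalization benefit of DRL is available at the time and memory cost of one pass of SGD. Our procedure attains that benefit directly and does not compute the minimizer of (1). The results are theoretical: we have run no experiments and have not optimized constants or logarithms. We do not know whether $\sqrt d/\epsilon$ is optimal for deterministic problems under near-linear memory.

# Appendix

Section A analyzes Algorithm 1. Section B derives the guarantees of Section 4.

## A Algorithm and Analysis

### A.1 Exponential Steps

We need two facts about $S\sim\mathrm{Exp}(1)$. First, if $\chi$ is locally Lipschitz and $\chi'$ has polynomial growth, integration by parts gives
$$\mathbb E\chi(S)-\chi(0)=\mathbb E\chi'(S).\tag{5}$$
The second concerns densities.

**Lemma 9.** Let $\nu\ge0$ be integrable on $\mathbb R^d$, let $a\in\mathbb R^d$, and let $m(z)=\int_0^\infty\nu(z-ta)\exp(-t)\,dt$. Then $\int\nu\,\Gamma(m)=\int m\,\Gamma(m)$ for every bounded continuous $\Gamma$. Consequently, if $\log m$ is integrable against $m$, then it is integrable against $\nu$, and $\int\nu\log m=\int m\log m$.

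*Proof.* Assume $a\ne0$. On almost every line parallel to $a$, the function $s\mapsto m(z+sa)$ is absolutely continuous, vanishes at $\pm\infty$, and has derivative $\nu-m$. Thus $(\nu-m)\Gamma(m)$ is the derivative of a primitive of $\Gamma$ evaluated at $m$, and it integrates to zero along the line. Fubini's theorem gives the first claim. That claim says that the function $m(\cdot)$ has the same distribution under $\nu$ as under $m$, which gives the second. ∎

### A.2 Proof of Proposition 1

Let $b=\|a\|$. The case $b=0$ is trivial, so assume $b>0$. A kick changes $y$ to $y-b^2S'$. Hence (5) gives, for Lipschitz $q$,
$$\int(\nu-m)\,q(y)=b^2\int m\,q'(y).\tag{6}$$
Also $\int m=\int\nu\le5/4$. Define $\Delta=\int(p-m)^2/(p+m)$, and let $I$ be the left side of the proposition.

**Step 1: the main term.** The negative part of $\log m$ is integrable against $m$ because $m$ has finite second moment. The positive part is integrable by Jensen's inequality for $x(\log x)_+$. Lemma 9 therefore gives $\int(m-\nu)\log m=0$.

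Since $\log p$ and $\log m$ are integrable against both densities, $p$ and $m$ have the same support up to null sets. With $t=p/m$ we get
$$\int(m-\nu)\log p=\int(m-\nu)\log t.$$
Taking $q(y)=y$ in (6) gives
$$\int\big((1+e)b^2-ey\big)p=\int(\nu-m)y-\int eyp=\int(p-m)y.$$
Adding these and writing $y=e+(y-e)$,
$$I=-\int m\big[(t-1)\log t+e\,(t\log t-t+1)\big]+\int(p-m)(y-e).$$

We have $0\le t\log t-t+1\le(t-1)\log t$ and $(t-1)\log t\ge2(t-1)^2/(t+1)$. As $|e|\le\frac14$, the first term is at most $-\frac32\Delta$.

For the second term, write $p-m=(\nu-m)-ep$ and note that $e(y-e)\ge0$. Applying (6) with $q(y)=y-\mathrm{clip}(y)$ yields
$$I\le-\tfrac32\Delta+b^2\int_{|y|>1/4}m.\tag{7}$$

**Step 2: the clipped region.** Let $q(y)=\mathrm{sign}(y)\min\{1,|4y|^J\}$. We claim that, almost everywhere,
$$eq-b^2q'\ge\tfrac18|q|-\tfrac15(3/4)^J.\tag{8}$$

- If $|y|>\frac14$, the left side equals $\frac14$.
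- If $\frac3{16}\le|y|<\frac14$, it equals $|q|\,(|y|-b^2J/|y|)\ge|q|\,(\frac3{16}-\frac{16}{300})\ge\frac18|q|$.
- If $|y|<\frac3{16}$, then $eq\ge0$ and $b^2q'+\frac18|q|\le(\frac4{75}+\frac18)(3/4)^J\le\frac15(3/4)^J$.

Since $\nu-m=(1+e)(p-m)+em$, identity (6) gives
$$\int m\,(eq-b^2q')=\int(1+e)(m-p)q\le\tfrac54\int|p-m||q|.$$
At each point, either $|p-m|\le m/20$ or $p+m\le41|p-m|$. The right side is therefore at most $\frac1{16}\int m|q|+52\Delta$. Combining this with (8),
$$\int_{|y|>1/4}m\le\int m|q|\le832\,\Delta+4(3/4)^J.$$
Because $b^2\le1/1700$, inequality (7) becomes $I\le-\Delta+(3/4)^J$.

**Step 3: conclusion.** We have $\int ep=\int(m-p)$. By Cauchy–Schwarz, $(\int ep)^2\le\Delta\int(p+m)\le\frac94\Delta$. ∎

### A.3 Proof of Proposition 2

In this proof we write $n,\alpha,\beta$ for $n_j,\alpha_j,\beta_j$. Note that $\beta=n\gamma/(2\tau)$, and that the condition on $\lambda$ says $\gamma^2G^2\le1/(100J)$.

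**Step 1: a balance equation.** Let $\mu_0$ be the Gaussian density of $(\theta,v)$ after step 1 of the algorithm. Let $\mu_t$ be its density after the $t$-th flight when step 3 is ignored, and let $K$ be the Markov kernel of steps 4 and 5. The state at the end of the epoch has density
$$\mu=\sum_{t\ge1}\frac1{n+1}\Big(\frac n{n+1}\Big)^{t-1}\mu_t.$$
All its moments are finite, because those of $\mu_t$ grow polynomially in $t$. The series shows that $\mu$ is obtained by applying one flight to
$$\omega=\frac{\mu_0+n\,\mu K}{n+1}.$$

Write $\mathbb E$ for expectation under $(\theta,v)\sim\mu$ with an independent $\xi$, and $\mathbb E_0$ for expectation under $\mu_0$. For each test function $\chi(\theta,v)$ in Step 2, (5) gives $\mathbb E\chi-\int\omega\chi=\alpha\,\mathbb E\langle\nabla_\theta\chi,v\rangle$. Multiplying by $n+1$,
$$\mathbb E\chi-\mathbb E_0\chi=\tau\,\mathbb E\langle\nabla_\theta\chi,v\rangle+n\,\mathbb E[K\chi-\chi].\tag{9}$$

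**Step 2: energy and distance.** Put $y=\gamma\langle g,v\rangle$, $e=\mathrm{clip}(y)$, $b=\gamma\|g\|$ and $V=\mathbb E\|v\|^2$. Define
$$w(\theta,\xi)=1+\mathbb E[e\mid\theta,\xi]\in[\tfrac34,\tfrac54].$$

The mean of $g$ over $\xi$ is a subgradient of $F$, so it gives the derivative of $F$ at almost every point of any line. Thus (9) with $\chi=\beta F$ has right side $\frac n2\mathbb Ey$. Since $\mathbb ES'^2=2$, the choice $\chi=\|v\|^2/2$ has right side $\frac n2\mathbb E[(1+e)(b^2-y)]$. Adding the two,
$$\beta(\mathbb EF-\mathbb E_0F)+\frac{V-d}2=\frac n2\,\mathbb E\big[(1+e)b^2-ey\big].\tag{10}$$

Next, the choices $\chi=\|\theta-\theta^\circ\|^2$ and $\chi=\langle\theta-\theta^\circ,v\rangle$ give
$$\mathbb E\|\theta-\theta^\circ\|^2-\mathbb E_0\|\theta-\theta^\circ\|^2=2\tau\,\mathbb E\langle\theta-\theta^\circ,v\rangle,\tag{11}$$
$$\mathbb E\langle\theta-\theta^\circ,v\rangle=\tau V-\tau\beta\,\mathbb E\big[w\langle g,\theta-\theta^\circ\rangle\big].$$
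Since $f(\cdot,\xi)$ is convex and $w>0$, these imply
$$V\ge\beta\,\mathbb E\big[w\,(f(\theta,\xi)-f(\theta^\circ,\xi))\big]+\frac{\mathbb E\|\theta-\theta^\circ\|^2-\mathbb E_0\|\theta-\theta^\circ\|^2}{2\tau^2}.\tag{12}$$

**Step 3: entropy.** Let $h$ denote differential entropy. We first check integrability. A flight does not increase the supremum of a density, and $K$ increases it by a factor of at most $\frac58+\frac58$. Hence $\mu_t\le(5/4)^t\sup\mu_0$. Convexity of $x(\log x)_+$ then gives $\int\mu(\log\mu)_+<\infty$. The finite second moment controls the negative part, so $\log\mu$ is integrable against $\mu$.

Apply the first part of Lemma 9 in the variable $\theta$ for each fixed $v$, and integrate over $v$. This shows that $\mu(\cdot)$ has the same distribution under $\omega$ as under $\mu$. So $\log\mu$ is integrable against $\mu_0$ and $\mu K$, and $\int\omega\log\mu=\int\mu\log\mu$. Gibbs' inequality gives $\int\mu_0\log\mu\le-h(\mu_0)$. Therefore
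$$h(\mu_0)-h(\mu)\le\int(\mu-\mu_0)\log\mu=n\int(\mu K-\mu)\log\mu=\frac n2\,\mathbb E\int(m-\nu)\log p.$$
In the last expression, $p$ is the conditional density of $v$ given $\theta$, and $\nu,m$ are as in Proposition 1 with $a=\gamma g(\theta,\xi)$. The marginal density of $\theta$ drops out because $\int m=\int\nu$. By Fubini's theorem, the hypotheses of Proposition 1 hold for almost every $(\theta,\xi)$.

Add this inequality to (10) and apply Proposition 1. Since $n(3/4)^J\le(27/32)^J\le\frac12$, we obtain
$$\beta(\mathbb EF-\mathbb E_0F)+\frac{V-d}2+\frac{2n}9\,\mathbb E(w-1)^2\le h(\mu)-h(\mu_0)+\frac14.\tag{13}$$

**Step 4: the entropy gain is small.** Let $X=\mathbb E\|\theta-\theta_{in}\|^2$. Identity (11) with $\theta^\circ=\theta_{in}$ gives $X-d\alpha^2\le X/2+2\tau^2V$, so $X\le2d\alpha^2+4\tau^2V$.

Put $x=V/d$. Entropy is subadditive, and Gaussians maximize it for a given second moment. Hence
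$$h(\mu)-h(\mu_0)\le\frac d2\log\Big(x\big(2+4(n+1)^2x\big)\Big)\le d\log\big(2(n+1)(1+x)\big).$$
Using $\log(1+x)\le\log4+(x-3)/4$, the right side is at most $d\log(8(n+1))+V/4-3d/4$. Substitute this into (13) and multiply by $4$:
$$4\beta(\mathbb EF-\mathbb E_0F)+V+\frac{8n}9\,\mathbb E(w-1)^2\le4d\log(8(n+1)).$$

Now insert (12) and use $8n/9\ge4\lambda\beta$. It remains to replace the perturbed starting point by $\theta_{in}$. This costs at most
$$4\beta G\alpha\sqrt d+\frac{d\alpha^2}{2\tau^2}\le2\gamma G\sqrt d+\frac d8\le\frac d4.$$
Finally, $4\log(8(n+1))+\frac14\le4\log16+4J\log\frac98+\frac14\le2J$ for $J\ge17$. ∎

### A.4 Proof of Theorem 3

Let $\theta_j$ be the point at the start of epoch $j$, so that $\theta_0=0$ and $\theta_J=\theta_{out}$. Define
$$A_j=\mathbb EF(\theta_j)-F_*,\qquad A^\circ=F(\theta^\circ)-F_*,\qquad D_j=\frac{\mathbb E\|\theta_j-\theta^\circ\|^2}{2\tau^2}.$$
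Apply Proposition 2 conditionally on $\theta_j$, and then (4). This gives
$$\tfrac92\beta_jA_{j+1}+D_{j+1}\le4\beta_jA_j+D_j+\tfrac32\beta_jA^\circ+2dJ.$$
With $\beta_J=n/(5\lambda)$, we have $\frac92\beta_j=4\beta_{j+1}$ for every $j<J$, so the sum over $j$ telescopes. Since $\sum_{j<J}\beta_j\le8\beta_J$ and $D_0\le dJ^2/2$,
$$A_J\le3A^\circ+\frac{A_0}n+\frac{25\lambda dJ^2}{8n}.$$
The claim follows from $A_0\le A^\circ+G$ and $G\le\lambda\sqrt{dJ}/4$. ∎

### A.5 Proof of Proposition 4

Write $f=f(\theta,\xi)$ and $f^\circ=f(\theta^\circ,\xi)$.

(a) We have $w(f-f^\circ)\ge\frac34(f-F_*)-\frac54(f^\circ-F_*)$, and both differences on the right are nonnegative.

(b) Let $\theta'$ be the projection of $\theta$ onto $\Theta$. Write $f-f^\circ=X+Y$, where $X=l(\theta',\xi)-l(\theta^*,\xi)$. The Lipschitz property gives $Y\ge0$. Minimizing over $w$ gives $wX+4\lambda(w-1)^2\ge X-X^2/(16\lambda)$. Since $\mathbb EX^2\le8\lambda\,\mathbb EX$, the left side of (4) is at least
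$$\tfrac12\mathbb EX+\tfrac34\mathbb EY\ge\tfrac12(F(\theta)-L^*).$$

(c) Write $H=H_\lambda$ and $e=w-1$. Taking $z=\pm4e$ in the definition of $H$ gives $|eu|\le\frac14H(u)+2\lambda e^2$. Hence
$$|e\,(u+H(u))|\le\tfrac12H(u)+2\lambda e^2.$$
Apply this to $u=\bar l(\theta,\xi)-\eta$ and to $u^\circ=\bar l(\theta^\circ,\xi)-\eta$:
$$w(f-f^\circ)+4\lambda e^2\ge u+\tfrac12H(u)-u^\circ-\tfrac32H(u^\circ).$$
Take expectations. Since $\mathbb E\bar l\ge L^*$ everywhere, (4) follows. ∎

## B Performance Guarantees

### B.1 Proof of Theorem 5

The main bound is Theorem 3 with $G=2G_0$ and Proposition 4(b), together with $L(\hat\theta)\le F(\theta_{out})$.

(i) This implication is standard. Fix $\theta\in\Theta$ and let $X=l(\theta,\xi)-l(\theta^*,\xi)$, so that $|X|\le2G_0$. By exp-concavity and the optimality of $\theta^*$,
$$\mathbb E\log\big(1+t(\exp(-\kappa X)-1)\big)\le0\qquad\text{for }t\in(0,1).$$
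Dividing by $t$ and letting $t\to0$ gives $\mathbb E\exp(-\kappa X)\le1$. The inequality $\exp(-x)\ge1-x+x^2/(2+|x|)$ then gives $\mathbb EX^2\le(2/\kappa+2G_0)\,\mathbb EX$.

Losses given only on the unit ball, with subgradients of norm at most $G_0$, are also covered. Put $k=l(\cdot,\xi)-l(0,\xi)+2G_0$ and $r=\max\{1,\|\theta\|\}$. Then $r\,k(\theta/r)$ is the supremum of $\langle g,\theta\rangle+(k(z)-\langle g,z\rangle)\,r$ over points $z$ of the ball and their subgradients $g$. The coefficient of $r$ lies in $[0,2G_0]$. This is therefore a convex $3G_0$-Lipschitz extension of $k$, and it can be evaluated in $O(d)$ operations.

(ii) Let $\psi(u)=\max_{0\le z\le3/\lambda_0}\{zu-\lambda_0(z-1)^2/2\}$. For $|u|\le2$ the upper limit on $z$ has no effect. There the maximizer is $z=\psi'(u)=(1+u/\lambda_0)_+$, and $\psi(u)=\lambda_0(z^2-1)/2$. By Lagrangian duality, the robust loss equals
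$$\min_{\eta\in[0,2]}\mathbb E_{P_b}\big[\eta+\psi(l(\theta,\xi)-\eta)\big].$$
The integrand is jointly convex and $O(1/\lambda_0)$-Lipschitz in $(\theta,\eta)$.

Let $u=l(\theta,\xi)-\eta$. Mark values at a joint minimizer with a star, and let $X$ be the excess of the integrand over its starred value. Optimality along the segment to $(\theta,\eta)$, together with convexity of $l$, gives $\eta-\eta^*+\mathbb E[z^*(u-u^*)]\ge0$. Since $\psi'$ is $1/\lambda_0$-Lipschitz,
$$\mathbb EX\ge\mathbb E\big[\psi(u)-\psi(u^*)-z^*(u-u^*)\big]\ge\tfrac{\lambda_0}2\,\mathbb E(z-z^*)^2.$$
Also $|\psi(u)-\psi(u^*)|\le3|z-z^*|$, so $\mathrm{Var}\,X\le18\,\mathbb EX/\lambda_0$. As $\mathbb EX\le7/\lambda_0$, the Bernstein condition holds with $B=25/\lambda_0$. Apply the main bound in the variables $(\theta,\eta-1)/\sqrt2$. ∎

### B.2 Proof of Theorem 6

Let $s=\epsilon/(100\sqrt d)$ and $f(\theta,\xi)=F_0(\theta+s\xi)$, where $\xi\sim\mathcal N(0,I_d)$. Take $F_*=\min F_0$, and let $\theta^\circ$ be a minimizer in the unit ball. Then $F\ge F_0$ and $F(\theta^\circ)-F_*\le\epsilon/100$.

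Set $\lambda=4/\sqrt{dJ}$, where $J\ge17$ is the least integer with $16\sqrt d\,J^{3/2}/n\le\epsilon/20$. Theorem 3 and Proposition 4(a) bound the expected error by $\epsilon/10$. Abort the run after $T=\lceil80n\rceil$ queries. By Markov's inequality, the run succeeds with probability at least $0.8$. The number $T$ has the claimed order.

It remains to bound the precision. Round $\theta$ and $v$ after every update, with Euclidean error at most $\varrho$. Couple the rounded run to the exact run as follows. Use the same draws in steps 1–3 and the same $S'$. Couple the query points $\theta+s\xi$ maximally, and then couple the decisions to kick maximally.

While the coupling holds, both runs receive the same subgradients and make the same kicks. Their velocities then differ by at most $(T+1)\varrho$. Their positions differ by at most
$$(T+2J)\varrho+(T+1)\varrho\sum\alpha_jS,$$
where the sum is over at most $T+J$ flights. This bound has mean $O(T^2\varrho)$.

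At each query, the coupling fails with probability at most the position gap divided by $s$, plus $\gamma$ times the velocity gap. The total failure probability is $O(T^3\varrho/s)$, which is below $0.05$ for some $\varrho=(\epsilon/d)^{O(1)}$. With probability at least $0.95$, all coordinates stay below $(d/\epsilon)^{O(1)}$ in absolute value, and we abort otherwise. The state then occupies $O(d\log(d/\epsilon))$ bits, and the success probability is at least $0.7$. ∎

### B.3 Proof of Theorem 7

The resource bounds follow from the description of the procedure. We have $M=O(\Lambda^2)$. If $J<17$, then $N=O(\Lambda^2)$ and the claim is trivial. Otherwise $J=O(\Lambda)$ and $n=\Omega(N/\Lambda^2)$.

**Step 1: some trial succeeds.** Let $\theta^\circ$ attain the minimum in the theorem, and put $\sigma=\sigma(\theta^\circ)\le1$. Let $\lambda$ be the smallest grid value that is at least $\sigma\sqrt{n/d}/J$. Then
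$$\lambda\le\frac{16}{\sqrt{dJ}}+\frac{2\sigma}J\sqrt{\frac nd}.\tag{14}$$

Consider one trial with this $\lambda$. The averaged SGD iterate has expected excess risk at most $1/\sqrt n$, and the error in estimating its risk has mean absolute value at most $1/\sqrt n$. So $|\eta-L^*|\le16/\sqrt n$ with probability at least $7/8$.

The function $H_\lambda$ is $1$-Lipschitz and at most $u^2/(2\lambda)$. On the preceding event, therefore,
$$F(\theta^\circ)-L^*\le2(L(\theta^\circ)-L^*)+\frac{\sigma^2+256/n}{2\lambda}.$$
Theorem 3 with $G=4$, Proposition 4(c) and (14) now bound the conditional mean of $F(\theta_{out})-L^*$ by
$$\Xi=C_1\Big(L(\theta^\circ)-L^*+\sigma J\sqrt{d/n}+J^{3/2}\sqrt d/n\Big)$$
for a universal $C_1$.

By Markov's inequality, the error exceeds $4\Xi$ with probability at most $1/4$, and the trial is abandoned with probability at most $1/8$. Projection does not increase $F$. So each such trial returns a point with $F-L^*\le4\Xi$ with probability at least $1/2$. At least one of them does so with probability at least $1-\delta/2$.

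**Step 2: the scores are reliable.** In any trial, condition on its $\lambda$, its $\eta\in[0,2]$ and its point $\theta\in\Theta$. Let $u=l(\theta,\xi)-\eta\in[-2,2]$ and $\bar H=\mathbb EH_\lambda(u)$, so that $F(\theta)=L(\theta)+\bar H$. The variable $u+H_\lambda(u)$ lies in $[-2,4]$, and
$$(u+H_\lambda(u))^2\le4u^2\le8(\lambda+2)H_\lambda(u).$$

Let $x=\log(4M/\delta)$. By Bernstein's inequality, with probability at least $1-\delta/(2M)$, the sample mean of $f_{\lambda,\eta}$ differs from $F(\theta)$ by at most
$$\sqrt{\frac{16(\lambda+2)x\bar H}n}+\frac{4x}n\le\bar H+\frac{(4\lambda+12)x}n.$$
With probability at least $1-\delta/2$, every completed trial therefore satisfies
$$L(\theta)\le\text{score}\le L^*+2(F(\theta)-L^*)+\frac{2(4\lambda+12)x}n.$$

Use the left inequality for the selected trial and the right inequality for the successful one. This gives $L(\hat\theta)-L^*\le8\Xi+2(4\lambda+12)x/n$. The theorem follows from (14), $x=O(\Lambda)$, and the bounds on $J$ and $n$. ∎

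### B.4 Proof of Proposition 8

Let
$$k=\min\{d,N\},\qquad q=\min\{1,\max\{k/N,\ \sigma^2k/2\}\},\qquad b=\sqrt{k/(qN)}\le1.$$
For $s\in\{\pm1\}^k$, define a problem as follows. With probability $1-q$, the loss is zero. Otherwise it is $|\theta_i-z/\sqrt k|$, where $i$ is uniform on $\{1,\dots,k\}$, and $z$ equals $s_i$ with probability $(1+b)/2$ and $-s_i$ otherwise.

The point $s/\sqrt k$, padded with zeros, is a minimizer. The variance of its loss is at most $2q(1-b)/k$. This is zero if $q=k/N$, and at most $\sigma^2$ otherwise. Each coordinate with $\hat\theta_is_i\le0$ adds at least $qb/k^{3/2}$ to the excess risk.

Flipping one $s_i$ leaves a Hellinger affinity of at least $1-qb^2/k=1-1/N$ per sample, and hence at least $1/4$ for $N$ samples. The two error probabilities of any test between these problems sum to at least half the squared affinity, which is at least $1/32$. Averaged over $s$, the expected excess risk is therefore at least
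$$\frac{qb}{64\sqrt k}=\frac1{64}\sqrt{\frac qN},$$
which has the claimed order. ∎
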